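# OPTIMAL FILTERING FOR FUNCTIONAL CLASSIFICATION WITH WAVELETS

Claude

*Autonomous unpublished manuscript*

Suppose that a random curve with a binary label is recorded in Gaussian white noise, the joint law of curve and label being arbitrary. A filter replaces the record by $d$ linear features learnt from $n$ examples, and thereby raises the Bayes error. We show that keeping the wavelet coefficients of largest empirical energy is asymptotically minimax, exact constant included, among all filters, even those that use the labels and arbitrary subspaces. This holds uniformly over all energy profiles, once $d$ covers the coefficients above the detection level. We also prove a dimension-free inequality: if the discarded part is within total variation $\nu$ of pure noise, then no label loses more than $C\sqrt\nu$. It yields, up to a logarithm, the optimal rate of label-free filtering for mixtures of any number of templates. With few templates the energy ranking is no longer optimal, but under the planted clique hypothesis no polynomial-time label-free filter improves its exponent.

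*AMS subject classifications:* Primary 62H30; secondary 62C20, 62R10.

*Keywords and phrases:* functional data, dimension reduction, wavelets, Bayes error, minimax constant, Gaussian mixtures, planted clique.

## 1. Introduction.

**1.1. *Filtering in functional classification.*** Many methods for classifying curves start by throwing most of each curve away. Hall, Poskitt, and Presnell [14] keep principal components; Biau, Bunea, and Wegkamp [5] keep low Fourier frequencies; Preda, Saporta, and Lévéder [21] let the labels choose the directions. Berlinet, Biau, and Rouvière [3] rank the wavelet coefficients by their energy in the training sample and keep the leading ones, and Clémençon and Depecker [8] develop a local version of this idea for bipartite ranking.

The experiments of [3] show large gains from the ranking. Its theory does not explain them, since the consistency proof uses all the coefficients and would apply to any ordering. Moreover, the ranking ignores the labels and the correlations between coefficients. It is thus exposed to an old objection of Cox [9]: nothing prevents the response from depending on the components of smallest variance. How much discriminating power does the ranking lose, and can another filter lose less?

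Earlier answers concern specific models. Hall and Yang [15] give a minimax argument for ordering principal components by variance in linear prediction. In spiked covariance models the ranking is the diagonal thresholding of Johnstone and Lu [18]. Birnbaum, Johnstone, Nadler, and Paul [6] show that it is suboptimal there, while Berthet and Rigollet [4] and Brennan and Bresler [7] tie such gaps to the planted clique problem. Verzelen and Arias-Castro [22] study feature selection in two-component mixtures. Minimax classification rates are obtained by Gadat, Gerchinovitz, and Marteau [13] when each class is a single curve in white noise, and by Meister [20] under smoothness conditions in a metric space.

We answer both questions for curves recorded in white noise, as in the simulations of [3], with no assumption on how the label depends on the underlying curve. There are three main results.

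- The energy ranking is asymptotically minimax among all linear filters, with an explicit loss and the exact constant. In the worst case, neither the labels nor a learnt basis help (Theorem 2.1).
- No label can hide in a part of the data that looks like noise. The inequality expressing this has a universal constant and a sharp exponent (Theorem 3.1).
- When the curves come from $M$ templates, we locate the value of $M$ from which the ranking is the best label-free filter. For fixed $M$ it can be beaten, but not in polynomial time without labels, if planted clique is hard (Theorems 4.1 and 4.2).

The next subsection defines the loss of a filter. Section 2 treats the energy ranking, Section 3 general label-free filters, and Section 4 finite mixtures.

**1.2. *The loss of a filter.*** Curves are sampled at $2^J=N+1$ points with independent Gaussian errors. After an orthonormal wavelet transform and division by the noise level, an observation is
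$$X=(X_0,X_1,\dots,X_N)=F+\xi ,$$
where $\xi$ is standard normal and independent of $(F,Y)$, and $Y\in\{0,1\}$. The scaling coefficient $X_0$ is always kept, as is usual in wavelet shrinkage. The other coefficients are the *details*, and $e_j=\mathbf EF_j^2$, $1\le j\le N$, are their *energies*. We write $e_{(1)}\ge\dots\ge e_{(N)}$ for the ordered energies.

A *filter* is a subspace $V$ of dimension at most $d+1$ containing the axis of $X_0$. Let $P_V$ be the orthogonal projection on $V$ and $Q_V=I-P_V$. If $L^*$ and $L_V^*$ are the Bayes errors based on $X$ and on $P_VX$, the *loss* of $V$ is
$$\Delta(V)=L_V^*-L^* .$$
This is the part of the excess error that no classifier applied after the filter can recover. A set $S\subset\{1,\dots,N\}$ is identified with the filter keeping the coordinates in $\{0\}\cup S$.

A *rule* computes a filter $\hat V$, possibly with randomization, from $n$ independent copies $((X_{ij})_j,Y_i)$ of $(X,Y)$. It is *label-free* if it ignores the $Y_i$. The *energy ranking* selects the set $\hat S_d$ of the $d$ details with largest $\sum_iX_{ij}^2$. Apart from the treatment of $X_0$, this is scheme (2.4) of [3]. For a class $\mathcal P$ of laws of $(F,Y)$, let
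$$R^{\rm all}(\mathcal P)\le R^{\rm free}(\mathcal P)\le R^{\rm en}(\mathcal P)$$
be the infimum of $\sup_{\mathcal P}\mathbf E\Delta(\hat V)$ over all rules, its infimum over label-free rules, and its value for $\hat S_d$.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put
$$\Psi(t)=\Phi(t)-\tfrac12,\qquad \Lambda(u)=\Psi(\sqrt u).$$
Both functions are increasing and concave on $[0,\infty)$ and vanish at $0$. Total variation distance is denoted by $\mathrm{TV}$. Until Section 4, $c$ and $C$ are positive universal constants.

**LEMMA 1.1.** *For every law and every filter, $\Delta(V)\le\Psi(\mathbf E\|Q_VF\|)$.*

**Proof** Condition on $P_VX$. The noise $Q_V\xi$ stays standard normal on $V^\perp$ and independent of $(F,Y)$. Let $p_y$ be the probability of $Y=y$, and $p=\min(p_0,p_1)$. Given also $Y=y$, let $\mu_y$ be the law of $Q_VX$ and $m_y$ the mean of $\|Q_VF\|$. The conditional loss is
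$$p-\int\min(p_0\,d\mu_0,\,p_1\,d\mu_1)\le p\,\mathrm{TV}(\mu_0,\mu_1).$$
Unit Gaussians centred at $f$ and $g$ are at distance $2\Psi(\|f-g\|/2)$. By convexity of TV, concavity of $\Psi$, and $2p\le1$, the last expression is at most
$$2p\,\Psi\big((m_0+m_1)/2\big)\le\Psi(p_0m_0+p_1m_1).$$
Jensen's inequality concludes. ■

**LEMMA 1.2.** *If $\mathbf E[D\mid F']=0$ and $\xi$ is independent of $(F',D)$, then the laws of $F'+D+\xi$ and $F'+\xi$ are within total variation $\mathbf E\|D\|^2$.*

**Proof** Expand the normal density shifted by $D$ to first order in $D$. The linear term has conditional mean zero, and the remainder has $L_1$ norm at most $\frac12\|D\|^2\,\mathbf E|\xi_1^2-1|$. ■

## 2. Dimension reduction by energy ranking.

A *profile* is a sequence $a_1\ge\dots\ge a_N\ge0$. Let $\mathcal P(a)$ be the class of all laws of $(F,Y)$ with $e_{(j)}\le a_j$ for every $j$. The positions of the large details are unknown, and nothing is assumed about higher moments, dependence, $F_0$, or the label. Set
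$$\ell=\log(N/d),\qquad \tau=2\sqrt{\ell/n},\qquad U(t)=\sum_{j=1}^N\min(a_j,t).$$

**THEOREM 2.1.** *Let $n\to\infty$ with $\ell\to\infty$ and $\ell/n\to0$. Uniformly over all profiles with $a_{d+1}\le\tau$,*
$$R^{\rm all}(\mathcal P(a))\sim R^{\rm en}(\mathcal P(a))\sim\Phi\Big(\sqrt{\textstyle\sum_j\min(a_j,\tau)}\Big)-\frac12 .\tag{2.1}$$
*More generally, uniformly over all profiles,*
$$R^{\rm en}(\mathcal P(a))\le(1+o(1))\,\Lambda\big(U(\max(\tau,a_{d+1}))\big),\tag{2.2}$$
$$R^{\rm all}(\mathcal P(a))\ge\max\big\{(1-o(1))\Lambda(U(\tau)),\ c\,\Lambda(U(a_{2d}))\big\}.\tag{2.3}$$

The ranking needs neither the profile nor the noise level. Even when $a_{d+1}>\tau$, inequalities (2.2) and (2.3) show that its worst-case loss with $2d$ details is at most a universal multiple of that of any rule with $d$ features. The sum in (2.1) plays the part of the ideal risk of Donoho and Johnstone [12].

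**Example 1: Polynomial profiles.** If $a_j=j^{-1-2s}$ with $s>0$, and $d\ge\tau^{-1/(2s+1)}$, then both risks are equivalent to
$$\sqrt{\frac{2s+1}{4\pi s}}\ \Big(\frac{4\log(N/d)}{n}\Big)^{s/(4s+2)} .$$

**Proof of (2.2)** Fix $\epsilon\in(0,1/2)$ and $K\ge1$. The $o(\cdot)$ terms below may depend on them, but not on the law or the profile. Put $\lambda=\max(\tau,a_{d+1})$ and $t=(1+\epsilon)\lambda$. Let $b_j=\mathbf E\min(F_j^2,K^2)$, and let $\hat e_j,\hat b_j$ be the sample means of $F_{ij}^2$ and $\min(F_{ij}^2,K^2)$. Define
$$Z_j=\frac1n\sum_{i=1}^nX_{ij}^2-1,\qquad W=\sum_{j\notin\hat S_d}b_j .$$

**First**, we reduce the problem to $W$. For a fixed set of details, clip the discarded coordinates of $F$ to $[-K,K]$. The filtered Bayes error is unchanged, and $L^*$ moves by at most the probability of clipping. By Lemma 1.1,
$$\Delta(\hat S_d)\le\min\{1/2,\ \Lambda(W)+W/K^2\}.$$
If $W\le K$, concavity gives $W/K^2\le\Lambda(W)/(K\Lambda(K))$. If $W>K$, then $1/2\le\Lambda(W)/(2\Lambda(K))$. Hence
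$$\mathbf E\Delta(\hat S_d)\le c_K\Lambda(\mathbf EW),\qquad c_K\to1\ \text{ as }K\to\infty.\tag{2.4}$$

**Second**, let $A=\{j:e_j>\lambda\}$ and $k=|A|\le d$. If $\hat S_d$ misses $r\ge1$ elements of $A$, it contains $d-k+r$ indices outside $A$, each ranked above all the missed ones. Since $r/(d-k+r)\le k/d$, we always have
$$\sum_{j\in A\setminus\hat S_d}Z_j\le kt+\frac kd\sum_{j\notin A}(Z_j-t)_+ .\tag{2.5}$$
Write $Z_j=\hat e_j+2g_j\sqrt{\hat e_j/n}+\zeta_j$, where $g_j$ is standard normal and $\zeta_j=n^{-1}\sum_i\xi_{ij}^2-1$. Then $Z_j\ge(1-\epsilon)\hat b_j-g_j^2/(\epsilon n)-|\zeta_j|$, so
$$\mathbf E\big((1-\epsilon)b_j-Z_j\big)_+\le\frac{K^2+\sqrt2}{\sqrt n}+\frac1{\epsilon n}=o(\tau).\tag{2.6}$$

**Third**, we bound the last sum in (2.5). Given the signals, $n(Z_j+1)$ is a noncentral chi-square variable $\chi_n^2(n\hat e_j)$. Let
$$\phi(u)=\mathbf E\big(\chi_n^2(nu)/n-1-t\big)_+ .$$
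The variable $\chi_n^2(nu)$ is distributed as $\chi^2_n$ plus an independent increasing compound Poisson process at time $u$, of mean $nu$. Thus $\phi$ is convex and 1-Lipschitz, and
$$\phi(u)\le\phi(0)+u\,\phi(t)/t+(u-t)_+ .$$
Bounding by the standard deviation gives $\phi(t)\le\sqrt{(2+4t)/n}=o(t)$. With $\theta=n\tau/2$ we have $\mathbf Ee^{\theta\zeta_j}=(1-\tau)^{-n/2}e^{-n\tau/2}=e^{(1+o(1))\ell}$. The inequality $y_+\le e^{\theta y}/\theta$ then gives
$$\phi(0)\le\theta^{-1}e^{(1+o(1))\ell-2(1+\epsilon)\ell}=o(\tau d/N).$$
For $j\notin A$ we have $b_j\le\lambda$, whence
$$\mathbf E(\hat e_j-t)_+\le e_j-b_j+\mathbf E(\hat b_j-b_j-\epsilon\lambda)_+\le e_j-b_j+\frac{K^2e_j}{4n\epsilon\lambda}.$$
Altogether, for $j\notin A$,
$$\mathbf E(Z_j-t)_+\le e_j-b_j+o(e_j)+o(\tau d/N).$$
Combining this with (2.5) and (2.6),
$$(1-\epsilon)\mathbf EW\le\sum_{j\notin A}b_j+kt+o(k\tau)+\sum_{j\notin A}\big(e_j-b_j+o(e_j)\big)\le(1+\epsilon+o(1))\,U(\lambda).$$
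Insert this in (2.4), and let $\epsilon\to0$ and $K\to\infty$. ■

The lower bounds use *grouped laws*, which describe a population whose subgroups differ in mean level. Take detail vectors $f_1,\dots,f_G$ of common norm $\delta$. Let $z$ be uniform on $\{1,\dots,G\}$ and let $Y$ be an independent fair label. Set $F_0=Bz$, and let the details of $F$ be $(2Y-1)f_z$.

Rounding $X_0/B$ recovers $z$ with error probability at most $2\Phi(-B/2)$, and revealing $z$ can only lower $L_V^*$. Therefore
$$\Delta(V)\ge\Psi(\delta)-\frac1G\sum_{z=1}^G\Psi(\|P_Vf_z\|)-2\Phi(-B/2).\tag{2.7}$$
All our other estimates are uniform in $B$, so the last term is removed by letting $B\to\infty$.

**Proof of (2.3)** Fix numbers $0\le e_j\le a_j$ with sum $\delta^2$. Draw a uniform permutation $\pi$, and give each $f_z$ the coordinate $\pm\sqrt{e_j}$ at position $\pi(j)$, all signs being independent and fair. Every resulting law is in $\mathcal P(a)$.

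Consider the groups $z_1,\dots,z_n$ of the sample and a further independent group $z$. They are distinct with probability at least $1-(n+1)^2/G$. Condition on distinct values of these groups, on the labels and on the $X_{i0}$. Given $\pi$, the details $X_{i,\pi(j)}$ are then independent with laws $\frac12\mathcal N(\sqrt{e_j},1)+\frac12\mathcal N(-\sqrt{e_j},1)$, and $f_z$ is independent of them. So, for any rule,
$$\mathbf E\|P_{\hat V}f_z\|^2=\sum_je_jp_j,\qquad p_j=\mathbf E(P_{\hat V})_{\pi(j)\pi(j)},\qquad\sum_jp_j\le d.\tag{2.8}$$
If we show that $\sum_je_jp_j\le\kappa\delta^2$ for all rules, then (2.7), Jensen's inequality and $G\to\infty$ give
$$R^{\rm all}\ge\Lambda(\delta^2)-\Lambda(\kappa\delta^2).\tag{2.9}$$

For the second term of (2.3), take $e_j$ proportional to $\min(a_j,a_{2d})$, with $\delta^2=\min(1,U(a_{2d}))$. Then $d\max_je_j\le\delta^2/2$. Hence $\kappa=1/2$ is admissible, and (2.9) is at least $c\delta$.

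For the first term, fix $\epsilon$ and $K$ as before. Start from $\min(a_j,(1-\epsilon)\tau)$, set the last $\lfloor\epsilon N\rfloor$ terms to zero, and scale down so that
$$\delta^2=\min\{K,(1-\epsilon)^2U(\tau)\}.$$
Let $p_j^0$ be the value of $p_j$ when $e_j$ alone is replaced by zero. The indices of zero energy are exchangeable, so $p_j^0\le d/\lfloor\epsilon N\rfloor$. The log-likelihood ratio between the two joint laws of $\pi$ and the data is
$$\Gamma=\sum_{i=1}^n\big[\log\cosh(\sqrt{e_j}\,X_{i,\pi(j)})-e_j/2\big].$$
On the whole line, $\log\cosh y=y^2/2-y^4/12+O(y^6)$ and $0\le\log\cosh y\le y^2/2$. Thus, under the original law,
$$\mathbf E\Gamma=n\big(e_j^2/4+O(e_j^3)\big)\le\big((1-\epsilon)^2+o(1)\big)\ell,\qquad\operatorname{Var}\Gamma=O(\ell).$$
Diagonal entries of a projection lie in $[0,1]$, so Chebyshev's inequality gives
$$p_j\le\mathbf P\{\Gamma>(1-\epsilon)\ell\}+e^{(1-\epsilon)\ell}p_j^0=o(1),\tag{2.10}$$
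uniformly in $j$, the profile and the rule. As $\delta^2\le K$, (2.9) yields $R^{\rm all}\ge(1-o(1))\Lambda(\delta^2)$. Finally, $\Lambda(\delta^2)\ge\min\{2\Lambda(K),(1-\epsilon)^2\}\,\Lambda(U(\tau))$, and we let $\epsilon\to0$ and $K\to\infty$. Statement (2.1) follows from (2.2) and (2.3). ■

## 3. Dimension reduction without labels.

The least favourable laws above have many subgroups. To do better on simpler populations, we need a criterion finer than energy that depends only on the law of $X$. Let $\sigma$ be a fair sign and $\xi'$ a fresh noise vector, both independent of everything else, and define
$$\nu(V)=\mathrm{TV}\big(\mathrm{Law}(P_VX+\sigma Q_VX),\ \mathrm{Law}(P_VX+Q_V\xi')\big).$$
The random sign can only decrease the distance. So $\nu(V)$ is small whenever replacing the discarded part by noise barely changes the law of the data.

**THEOREM 3.1.** *In every dimension, for every law of $(F,Y)$ and every filter,*
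$$\Delta(V)\le C\sqrt{\nu(V)}\qquad\text{and}\qquad\nu(V)\le\mathbf E\|Q_VF\|^2 .$$

The exponent is sharp: for a fair label and $F=(2Y-1)f$ with $f\perp V$, we have $\Delta=\Psi(\|f\|)$ and $\nu\le\|f\|^2$. It is essential that the noise be independent of the label. If $X$ is standard normal and $Y=\mathbf 1_{[X_1>0]}$, then discarding $X_1$ gives $\nu=0$ and $\Delta=1/2$.

The theorem rests on the next lemma, in which norms refer to the standard Gaussian measure $\gamma$ on $\mathbb R^k$. Its proof uses the identity behind Hu's correlation inequality for convex functions [17].

**LEMMA 3.1.** *Let $(H,\beta)$ be a random element of $\mathbb R^k\times[-1,1]$, and put*
$$p(x)=\mathbf E\,e^{\langle H,x\rangle-\|H\|^2/2},\qquad h(x)=\mathbf E\,\beta e^{\langle H,x\rangle-\|H\|^2/2}.$$
*Then $\|h-\int h\,d\gamma\|_1\le C\|p-1\|_1^{1/2}$.*

**Proof** Replacing $H$ by $H\mathbf 1_{[\|H\|\le R]}$ changes $p$ and $h$ by $o(1)$ in $L_1$ as $R\to\infty$. We may thus assume $H$ bounded. All functions below are then smooth, with derivatives of at most exponential growth. Put
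$$\eta=\|p-1\|_1\le2,\qquad q=p+h/2,\qquad u=\sqrt q,\qquad v=\sqrt p .$$

The function $q$ is a mixture with weights $1+\beta/2\in[1/2,3/2]$. Hence $p/2\le q\le3p/2$ and $0\preceq\nabla^2q\preceq\frac32\nabla^2p$. The Cauchy–Schwarz inequality gives $\nabla q\nabla q^{\top}\preceq q\nabla^2q$, so
$$\frac{\nabla^2q}{4\sqrt q}\preceq\nabla^2u=\frac{\nabla^2q}{2\sqrt q}-\frac{\nabla q\nabla q^\top}{4q^{3/2}}\preceq\frac{\nabla^2q}{2\sqrt q},$$
and likewise for $p$ and $v$. It follows that
$$0\preceq\nabla^2u\preceq5\nabla^2v,\qquad\nabla u\nabla u^\top\preceq u\nabla^2u .\tag{3.1}$$

For a function $w$, let $w^\circ$ be $w$ minus its $L_2(\gamma)$ projection on the affine functions. If $Z,Z'$ are independent with law $\gamma$ and $Z_t=tZ+\sqrt{1-t^2}Z'$, then
$$\|w^\circ\|_2^2=\int_0^1(1-t)\,\mathbf E\operatorname{tr}\big(\nabla^2w(Z)\nabla^2w(Z_t)\big)\,dt .$$
Indeed, the Hermite component $w_j$ of degree $j\ge2$ contributes $j(j-1)t^{j-2}\|w_j\|_2^2$ to the expectation. The trace of a product of two positive semidefinite matrices is monotone in each factor. Hence (3.1) and $(v-1)^2\le|p-1|$ give
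$$\|u^\circ\|_2\le5\|v^\circ\|_2\le5\|v-1\|_2\le5\sqrt\eta .\tag{3.2}$$

It remains to control the linear part of $u$. After a rotation, $u=u_0+bx_1+u^\circ$ with constants $u_0,b$. Fix a smooth compactly supported probability density $\omega$ on $\mathbb R$, and let $\mu$ be $\gamma$ with its first marginal replaced by $\omega$. The functions $\omega/\varphi$, $\omega'/\varphi$ and $\omega''/\varphi$ are bounded. Integration by parts in $x_1$ and (3.2) give
$$\Big|\int\partial_1u\,d\mu-b\Big|=\Big|\int u^\circ\,\frac{\omega'}{\varphi}(x_1)\,d\gamma\Big|\le C\sqrt\eta .$$
On the other hand, by (3.1), $\|u\|_2^2\le3/2$, and $|v-1|\le|p-1|$,
$$\Big(\int\partial_1u\,d\mu\Big)^2\le\int u\,d\mu\int\partial_1^2u\,d\mu\le C\int\partial_1^2v\,d\mu=C\int(v-1)\frac{\omega''}{\varphi}(x_1)\,d\gamma\le C\eta .$$
Thus $|b|\le C\sqrt\eta$, and
$$\|q-u_0^2\|_1\le\|u-u_0\|_2\,\|u+u_0\|_2\le C\sqrt\eta .$$
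So $h=2(q-p)$ is within $C\sqrt\eta$ of a constant in $L_1$, and therefore within twice that distance of its mean. ■

**Proof of Theorem 3.1** Condition on $P_VX$, and apply Lemma 3.1 on $V^\perp$ with $H=\sigma Q_VF$ and $\beta=(2Y-1)\mathbf 1_{[\sigma=1]}$. The conditional Bayes errors with and without $Q_VX$ are $\frac12-\|h\|_1$ and $\frac12-|\int h\,d\gamma|$. They differ by at most $C\|p-1\|_1^{1/2}$.

Since $p$ is the conditional density of $\sigma Q_VX$ with respect to $\gamma$, we have $\mathbf E\|p-1\|_1=2\nu(V)$. Jensen's inequality proves the first claim. The second is Lemma 1.2 with $F'=P_VF$ and $D=\sigma Q_VF$. ■

Theorem 3.1 turns density estimation into label-free filtering. Let $E_m=\sum_{j>m}e_{(j)}$. Let $D_M$ be the quantization error $\inf\mathbf E\|F-F'\|^2$, taken over functions $F'$ of $F$ with at most $M$ values.

**THEOREM 3.2.** *For $n\ge4$, $1\le m\le N$ and $M\ge1$, there is a label-free rule selecting a set $\tilde S$ of $m$ details such that, for every law of $(F,Y)$,*
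$$\mathbf E\Delta(\tilde S)\le C\Big\{\sqrt{E_m}+\sqrt{D_M}+\Big(\frac{mM\log(nN)}n\Big)^{1/4}\Big\}.$$

We first estimate the laws $\mu_S$ of $(X_0,X_S)$ simultaneously. Candidate centres are built around sample points, in the spirit of Ashtiani et al. [1].

**LEMMA 3.2.** *For $k\ge1$ there are label-free estimates $\hat\mu_S$ with*
$$\mathbf E\max_{|S|\le k}\mathrm{TV}(\hat\mu_S,\mu_S)\le C\Big\{D_M+\sqrt{kM\log(nN)/n}\Big\}.$$
*If $F$ takes at most $M$ values and labels are available, the same bound holds for the laws of $(X_0,X_S,Y)$.*

**Proof** We may assume $D_M\le1$ and $kM\le n$. Let $F'$ be the conditional mean of $F$ given a nearly optimal quantizer, so that $\mathbf E\|F-F'\|^2\le D_M+1/n$. By Lemma 1.2, the law of $X$ is within $D_M+1/n$ of the law of $F'+\xi$, a mixture of at most $M$ unit Gaussians.

Consider the first $n_1=\lfloor n/2\rfloor$ observations. The components that none of them visits have expected total weight at most $M/n_1$. By Markov's inequality, with probability $1-O(1/n)$ each of these observations lies within distance $nN$ of the centre of its component.

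For each $S$, take as candidates all mixtures of $M$ unit Gaussians with weights in $n^{-1}\mathbb Z$, whose centres have coordinates in $n^{-1}\mathbb Z$ and each lie within sup-distance $nN+1$ of one of these observations, restricted to $\{0\}\cup S$. There are at most $\exp(CkM\log(nN))$ candidates. By rounding, the distance from $\mu_S$ to its best candidate, maximized over $S$, has expectation at most $D_M+C(M+\sqrt k)/n$.

Apply the minimum distance estimate [10, Chapter 6] to the remaining observations. Its error in total variation is at most three times that of the best candidate, plus twice the largest deviation of the empirical measure on the sets where one candidate density exceeds another. Hoeffding's inequality, with a union bound over pairs of candidates and over the at most $(N+1)^k$ sets $S$, finishes the proof. With labels, take $F'=F$ and use $2M$ labelled components. ■

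**Proof of Theorem 3.2** For disjoint $S$ and $T$, let $\nu(T|S)$ be the total variation distance between the laws of $(X_0,X_S,\sigma X_T)$ and $(X_0,X_S,\xi'_T)$. Both laws are images of $\mu_{S\cup T}$ under fixed Markov kernels. The plug-in estimate $\hat\nu(T|S)$ therefore errs by at most $2\eta$, where $\eta$ is the maximum in Lemma 3.2 with $k=2m$.

Among sets $S$ of size $m$, let $\tilde S$ minimize the maximum of $\hat\nu(T|S)$ over sets $T$ disjoint from $S$ with $|T|\le m$. Let $A$ index the $m$ largest energies. Lemma 1.2 gives $\nu(T|A)\le E_m$ for all $T$, so
$$\nu(A\setminus\tilde S\,|\,\tilde S)\le E_m+4\eta .$$
Apply Theorem 3.1 in the coordinates $\{0\}\cup\tilde S\cup A$, and Lemma 1.1 to the filter $\tilde S\cup A$:
$$\Delta(\tilde S)=\big(L^*_{\tilde S}-L^*_{\tilde S\cup A}\big)+\Delta(\tilde S\cup A)\le C\sqrt{E_m+4\eta}+\Lambda(E_m).$$
Take expectations and use Lemma 3.2. ■

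## 4. Applications.

**4.1. *Finitely many templates.*** Fix $s>0$ and $b\ge2$. Let $\mathcal P(s,M)$ consist of the laws with $e_{(j)}\le j^{-1-2s}$ under which $F$ takes at most $M$ values. These templates need not be separated or bounded. Throughout this section,
$$n^2\le N\le n^b,\qquad n^{1/(2s+1)}\le d\le n,\qquad r_n=(\log n)/n,$$
and constants may depend on $s$ and $b$.

**THEOREM 4.1.** *For large $n$ and all $M\ge2$, the following hold on $\mathcal P(s,M)$.*

(i) $R^{\rm en}\asymp r_n^{s/(4s+2)}$.

(ii) $\min\big\{(r_n+M/n)^{\frac s{4s+1}},\,r_n^{\frac s{4s+2}}\big\}\lesssim R^{\rm free}\lesssim\min\big\{(Mr_n)^{\frac s{4s+1}},\,r_n^{\frac s{4s+2}}\big\}$.

(iii) $r_n^{s/(2s+1)}\lesssim R^{\rm all}\lesssim(Mr_n)^{s/(2s+1)}$, *and $R^{\rm all}\asymp R^{\rm en}$ if $M\ge n$.*

Table 1 lists the resulting exact orders. Up to logarithms, the ranking is the best label-free filter precisely when the templates outnumber the roughly $n^{1/(4s+2)}$ details that can exceed the level $\tau$. The order of $R^{\rm all}$ for intermediate $M$ is not determined here.

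| Templates | Energy ranking | Best label-free rule | Best rule |
|---|---|---|---|
| $M$ fixed | $s/(4s+2)$ | $s/(4s+1)$ | $s/(2s+1)$ |
| $n^{1/(4s+2)}\log n\le M<n$ | $s/(4s+2)$ | $s/(4s+2)$ | see (iii) |
| $M\ge n$ | $s/(4s+2)$ | $s/(4s+2)$ | $s/(4s+2)$ |

TABLE 1. *Exponent of $r_n$ in the worst-case loss.*

**Proof** *Upper bounds.* The bound on $R^{\rm en}$ is Example 1. For the others we may assume $Mr_n\le1$. For (ii), apply Theorem 3.2 with $D_M=0$ and $m=\lceil(Mr_n)^{-1/(4s+1)}\rceil\le d$.

For (iii), take $m=\lceil(Mr_n)^{-1/(2s+1)}\rceil\le d$. Estimate the labelled laws by Lemma 3.2 with $k=m$, and call $\eta$ the maximal error. Select the set of size $m$ with the smallest estimated Bayes error. The plug-in classifier on this set has error at most $L^*+\Lambda(E_m)+2\eta$, which also bounds the filtered Bayes error.

*Lower bound in (i).* Use the energies and the random signs leading to (2.10), but with $G=1$, so that $F$ takes two values. The joint law of $\pi$ and the squared details does not depend on the signs. Hence (2.8) and (2.10) remain valid for $\hat S_d$, and $R^{\rm en}\gtrsim\Lambda(U(\tau))$.

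*Other lower bounds.* We use a second moment argument of the kind found in [2]. Draw a uniform set of $m$ details. On this set give each of $f_1,\dots,f_G$ independent coordinates $\pm\sqrt\alpha$, where $\alpha=m^{-1-2s}$, and zeros elsewhere. The grouped law belongs to $\mathcal P(s,2G)$, and $\delta=m^{-s}$.

Reveal the groups of the sample to the rule. Let $\mathcal L_f$ be the likelihood ratio of its data with respect to the law $\mathbf P_0$ under which all details are pure noise. Let $f'$ be an independent copy of $f$, let $k$ be the size of the intersection of their supports, and put $t_z=\langle f_z,f_z'\rangle$, so that $|t_z|\le\alpha k\le1$. Suppose that
$$\mathbf E\big[\mathbf E_0\mathcal L_f\mathcal L_{f'}\,\big|\,\text{supports}\big]\le e^{\theta k},\qquad0\le\theta\le\frac{s\log n}{2s+1},\qquad m\le n^{1/(2s+1)}.\tag{4.1}$$
The detail block of $P_{\hat V}$ has Hilbert–Schmidt norm at most $\sqrt d$. By the Cauchy–Schwarz inequality,
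$$\big(\mathbf E\|P_{\hat V}f_z\|^2\big)^2\le d\,\mathbf E_0\big\|\mathbf E_f[f_zf_z^\top\mathcal L_f]\big\|_{\rm HS}^2=d\,\mathbf E\big[t_z^2\,\mathbf E_0\mathcal L_f\mathcal L_{f'}\big]\le d\alpha^2\,\mathbf E\big[k^2e^{\theta k}\big].$$
Exponential moments of the hypergeometric variable $k$ are bounded by those of a binomial $(m,m/N)$ variable [16]. Since $m^2e^\theta/N\to0$,
$$\mathbf E\big[k^2e^{\theta k}\big]\le\mathbf Ee^{(\theta+2)k}-1\le\exp(m^2e^{\theta+2}/N)-1\le Cm^2e^\theta/N .$$
Thus $\mathbf E\|P_{\hat V}f_z\|^2\le C\delta^2\sqrt{de^\theta/N}=o(\delta^2)$, and (2.7) gives a risk of at least $cm^{-s}$.

It remains to check (4.1). Without labels, $\mathbf E_0\mathcal L_f\mathcal L_{f'}=(G^{-1}\sum_z\cosh t_z)^n\le\exp(nG^{-1}\sum_zt_z^2)$. With labels it equals $(G^{-1}\sum_ze^{t_z})^n$. Given the supports, the $t_z/\alpha$ are independent sums of $k$ fair signs. In each case below, $m$ is a large constant times the stated order.

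- *No labels, $G=1$.* Take $\theta=n\alpha^2m$, and $m$ of order $r_n^{-1/(4s+1)}$.
- *No labels, $G=\lfloor M/2\rfloor$.* If $4n\alpha^2m\le G$, the conditional mean in (4.1) is at most $(1-2n\alpha^2k/G)^{-G/2}\le e^{2n\alpha^2k}$. Take $m$ of order $\max\{(n/M)^{1/(4s+1)},r_n^{-1/(4s+2)}\}$.
- *Labels, $G=1$.* Take $\theta=n\alpha$, and $m$ of order $r_n^{-1/(2s+1)}$.
- *Labels, $G=\lfloor n/2\rfloor$.* Here $\mathbf E_0\mathcal L_f\mathcal L_{f'}\le\prod_z\exp(nG^{-1}(t_z+t_z^2))$, and each factor has conditional mean at most $1+C\alpha^2k$. Take $\theta=Cn\alpha^2$, and $m$ of order $r_n^{-1/(4s+2)}$.

The first two cases give (ii), and the last two give (iii). ■

**Example 2: Two templates.** Consider any classifier that uses at most $n$ energy-ranked coefficients, such as the procedures of [3] restricted to these dimensions. By (i), its worst-case excess error on $\mathcal P(s,2)$ is at least of order $r_n^{s/(4s+2)}$, however large the validation sample. The plug-in classifier of the proof attains the square of this rate.

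**4.2. *Computing time.*** The rule of Theorem 3.2 searches through all sets of $m$ details. We now show that, conditionally on a standard conjecture, no fast label-free rule improves on the exponent of the ranking.

The *planted clique hypothesis* states that, for every $\beta\in(0,1/2)$, no randomized polynomial-time test distinguishes, with error probabilities tending to zero, a uniform random graph on $v$ vertices from one in which a uniformly placed clique of size $\lceil v^{1/2-\beta}\rceil$ has been added. As is customary, algorithms may use real arithmetic and Gaussian variables, and $N$ and $d$ are computable from $n$ in polynomial time.

**THEOREM 4.2.** *Fix an integer $M\ge1+1/(2s)$. Under the planted clique hypothesis, no polynomial-time label-free rule satisfies $\sup_{\mathcal P(s,M)}\mathbf E\Delta(\hat V)=O(n^{-\rho})$ with $\rho>s/(4s+2)$.*

**Proof** We combine the Gaussianization of Ma and Wu [19], the random rotation of Brennan and Bresler [7], and moment matching as in Wu and Yang [23]. Suppose that such a rule exists. Put $\kappa=1/(4s+2)$, and choose $\beta>0$ with $\kappa+\beta<1/2$ and $s\kappa+\beta/2<\rho$.

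*Construction of a test.* Given a graph on $v$ vertices, set
$$n=\lfloor v/\log v\rfloor,\qquad R=\lfloor v/2\rfloor,\qquad N'=\lceil v^{1/2+\beta+\kappa}\rceil=o(n),\qquad\mu=1/\log v .$$
Take the $R\times N'$ adjacency matrix between two fixed disjoint sets of vertices. The function
$$w(x)=\big(e^{\mu x-\mu^2/2}-1\big)\mathbf 1_{[|x-\mu/2|\le1/(2\mu)]}$$
satisfies $|w|\le1$ and $\int w\varphi=0$. Replace each edge by an independent draw from $(1+w)\varphi$, and each non-edge by one from $(1-w)\varphi$. A fair bit becomes exactly $\mathcal N(0,1)$. A clique edge becomes $\mathcal N(\mu,1)$ up to total variation $Ce^{-c\log^2v}$.

Multiply the matrix on the left by the first $n$ rows of a uniform $R\times R$ orthogonal matrix. Place its columns at a uniform random set $I$ of $N'$ detail positions, and fill all other columns, including column $0$, with standard noise. Run the rule on the $n$ rows, and declare a clique if
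$$T=\sum_{j\in I}(P_{\hat V})_{jj}\ge1/4 .$$

*Without a clique.* The data are pure noise and independent of $I$, so $\mathbf ET\le dN'/N\to0$.

*With a clique.* With probability tending to one, the clique meets $k\sim v^{1/2-\beta}/2$ rows and $m\sim v^\kappa$ columns. Condition on such a clique and on the placement of the columns. The first $n=o(R)$ coordinates of a uniform point on the sphere of radius $\sqrt R$ in $\mathbb R^R$ are within total variation $o(1)$ of independent standard normals [11].

Up to total variation $o(1)$, the data are therefore independent copies of $gf+\xi$. Here $g$ is standard normal, and $f$ has $m$ nonzero coordinates, all in $I$ and equal to $\mu\sqrt{k/R}$. For large $v$,
$$\mu^2k/R\le m^{-1-2s},\qquad\delta:=\|f\|=n^{-s\kappa-\beta/2+o(1)} .$$

Let $g'$ follow the $M$-point Gauss–Hermite quadrature law, which is symmetric and shares its first $2M-1$ moments with $g$. By the Hermite expansion, the densities of $\delta g+\xi_1$ and $\delta g'+\xi_1$ with respect to $\gamma$ are at squared $L_2$ distance
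$$\sum_{j\ge2M}\big(\mathbf Eg^j-\mathbf Eg'^j\big)^2\delta^{2j}/j!=O(\delta^{4M}).$$
The first density is at least $e^{-\delta^2/2}$, so the chi-square divergence is also $O(\delta^{4M})$. Since $4Ms\kappa\ge1$, this is $o(1/n)$. We may thus replace $g$ by $g'$ in all $n$ rows, at a cost $o(1)$ in total variation.

Give $F=g'f$ the label $\mathbf 1_{[g'>0]}$, tossing a fair coin if $g'=0$. This law is in $\mathcal P(s,M)$. The sign of $\langle P_Vf,X\rangle$ is optimal for each value of $|g'|$, so
$$\Delta(V)=\mathbf E\big[\Psi(|g'|\delta)-\Psi(|g'|\,\|P_Vf\|)\big]\ge c_M\big(\delta-\|P_Vf\|\big).$$
The rule does not read the labels, and by assumption $\mathbf E\Delta(\hat V)=o(\delta)$. Hence $\|P_{\hat V}f\|\ge\delta/2$ with probability tending to one. As $f$ is supported in $I$, this implies $T\ge\|P_{\hat V}f\|^2/\delta^2\ge1/4$.

Both error probabilities of the test tend to zero, which contradicts the hypothesis. ■
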